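# The limits of penalised quantile regression for random solutions of elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a quantile surface when each observation comes from an independent realisation of a bounded random field that satisfies a linear elliptic equation, exactly or up to a misfit. The response density is assumed bounded, and non-degenerate at the target quantile. We show that no penalty makes quantile regression minimax optimal in this model, and we determine the size of the loss. On a planar domain with bounded misfit, the best worst-case error at the $n$ sampling sites has order $n^{-1/4}$ for quadratic penalties, which include differential regularisation. It has order $n^{-5/18}$ for arbitrary penalties, and $n^{-1/3}$ for arbitrary estimators. For exact solutions the exponents are $1/4$, $3/10$ and $3/8$, the last two being attained up to an arbitrarily small power of $n$. The lower bound for arbitrary penalties concerns global minimisers. It covers non-convex penalties, smoothed check losses and any data-driven choice among $\exp(n^{1/5})$ criteria. The minimax rate is attained by an estimator that borrows information from neighbouring quantile levels.

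*Keywords:* Differential penalisation, Metric entropy, Minimax rates, Quantile regression, Random fields

*2020 MSC:* Primary 62G08, Secondary 62C20, 35R60

## 1. Introduction

Spatial data often come with a physical model, and the scientific question often concerns a tail of their distribution. Regression with Partial Differential Equation (PDE) regularisation [2, 27] uses such a model to estimate a mean surface. Castiglione et al. [6] carried the idea over to quantile regression [17], estimating the $\alpha$-quantile surface $f_\alpha$ by a minimiser of

$$
\frac1n\sum_{i=1}^n\rho_\alpha\big(Y_i-f(p_i)\big)+\frac\lambda2\int_\Omega(Lf-u)^2,\qquad \rho_\alpha(x)=x\{\alpha-\mathbb I(x<0)\}. \tag{1}
$$

They established asymptotic normality on a fixed finite element mesh, and proposed the joint modelling of several levels as future work. Here we ask how much the equation $Lf=u$ can contribute to the estimation of a quantile surface, and whether a penalty can deliver that contribution.

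A physical law constrains the realisations of a field. If a random field $U$ satisfies the linear equation $LU=u$, so does its mean, but its quantiles need not. For example, let $L=-\Delta$ and $U(p)=A+Bx$, where $x$ is a coordinate of $p$. Let $B=\pm1$ with equal probabilities, and let $A$ have conditional distribution functions $G_\pm$. Then

$$
G_+(f_\alpha-x)+G_-(f_\alpha+x)=2\alpha .
$$

In general $f_\alpha$ is no smoother than $G_\pm$, although every realisation is affine.

Existing theory places the regularity on the quantile surface itself. This is the setting of local polynomials [9], splines and triograms [18, 19], kernel methods [22] and neural networks [23], in which check-loss minimisation attains the usual nonparametric rates [29], possibly up to logarithms. Combining levels is known to improve efficiency constants [37]. Minimax results for physics-informed regression concern the mean [13], and those of [32] for conditional distributions assume smooth conditional densities. Random coefficient models [16] have smooth realisations, but their target is the law of the coefficients.

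Lower bounds are also known for several families of estimators: linear ones [12], least squares on a given class [5, 8, 20], and least squares with convex penalties [4, 7]. We are not aware of an earlier result showing that quantile regression has a suboptimal rate for every penalty.

We make three contributions. The first is a finite-sample lower bound for all penalised quantile criteria, convex or not, which applies even to distributions that are easy to tell apart. The second is the metric entropy of the quantile surfaces of random solutions. The third is an estimator that attains the minimax rate. On a planar domain, with independent realisations and under the assumptions of Section 2, the best worst-case root mean squared errors at the sites are as follows.

| Class of estimators | $LU-u$ bounded | $LU=u$ |
|---|---|---|
| Check loss with a quadratic penalty, such as (1) | $n^{-1/4}$ | $n^{-1/4}$ |
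| Check loss with any penalty | $n^{-5/18}$ | $n^{-3/10+o(1)}$ |
| All estimators | $n^{-1/3}$ | $n^{-3/8+o(1)}$ |

The rate $n^{-1/4}$ is already available for any Lipschitz surface. Thus the equation carries substantial information about the quantiles. In terms of worst-case rates, a differential penalty extracts none of it beyond Lipschitz continuity, and no penalty extracts all of it.

Section 2 defines the model. Section 3 gives the general results on penalised criteria, and Section 4 constructs the estimator. Section 5 states the rates in every dimension $d\ge2$, and Section 6 discusses their scope. Proofs are collected in the Appendix.

## 2. Spatial quantile model for random solutions

### 2.1. Random fields and sampling scheme

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open, with closure contained in a bounded connected smooth domain $\Omega'$. Let

$$
Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+b_0f .
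$$

The coefficients and the forcing term $u$ belong to $C^\infty(\overline{\Omega'})$, the tensor $\mathbf K$ is symmetric positive definite, and $b_0\ge0$. Fix $\alpha\in(0,1)$, $R>0$, and

$$
s\in[2,\infty]\quad\text{with}\quad s>d-1 .
$$

For a continuous random field $U$, write $F(p,y)=\Pr\{U(p)\le y\}$, and let $f_\alpha(p)$ be the $\alpha$-quantile of $F(p,\cdot)$.

**Assumption 1.** Almost surely $|U|\le M$ on $\Omega'$. If $s<\infty$, then $\|LU-u\|_{C^{s-2}(\Omega')}\le R$, with the essential supremum norm when $s=2$. If $s=\infty$, then $LU=u$.

**Assumption 2.** For every $p\in\Omega$, the function $F(p,\cdot)$ has a density bounded by $\pi_+$, and $|F(p,y)-\alpha|\ge\pi_-|y-f_\alpha(p)|$ for $|y|\le M$.

**Assumption 3.** We observe $p_i$ and $Y_i=U_i(p_i)$, $i\in\{1,\dots,n\}$. The $U_i$ are independent copies of $U$. The sites are independent of each other and of the fields, with a common density on $\Omega$ bounded away from $0$ and $\infty$.

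Randomness enters through the boundary values and, when $s<\infty$, through the forcing. We denote by $\mathcal P_s$ the set of laws satisfying Assumptions 1 and 2, and by $\mathcal Q_s$ the set of their quantile surfaces. We take $M$, $\pi_+$ and $1/\pi_-$ larger than a constant determined by $L,u,\Omega,\Omega'$ and $\alpha$, so that the model is not degenerate.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\|v\|_n^2=n^{-1}|v|^2$ for $v\in\mathbb R^n$. In the latter norm a function is identified with its values at the sites. Constants $c,C$ depend only on the fixed quantities of the model.

By elliptic regularity the realisations share a Lipschitz constant $\Lambda$, which their quantiles inherit. Hence $\mathcal Q_s$ lies in the compact convex set $\mathcal G\subset L^2(\Omega)$ of $\Lambda$-Lipschitz functions bounded by $M$.

### 2.2. Rough quantile surfaces

The effective smoothness of $\mathcal Q_s$ turns out to be

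$$
\sigma=1+\frac{d-1}{2}\Big(1-\frac1s\Big). \tag{2}
$$

Our conditions on $s$ give $d/2<\sigma<s$.

**Proposition 1.** *There is a constant $x_0>0$ such that, for all small $\ell>0$, the class $\mathcal P_s$ contains laws $P_0$ and $P_\omega$, $\omega\in\mathcal W$, with $\log|\mathcal W|\asymp\ell^{-d}$, whose distribution functions and quantile surfaces satisfy the following.*

1. *$\|f_\omega-f_{\omega'}\|\ge c\ell^\sigma$ for distinct $\omega,\omega'\in\mathcal W$, and $|f_\omega-f_0|\le C\ell^\sigma$.*
2. *$|F_\omega-F_0|\le C\ell^\sigma$. All the $F_\omega(p,\cdot)$ agree with $F_0(p,\cdot)$ outside an interval that contains $[f_0(p)-x_0,f_0(p)+x_0]$ and leaves probability at least $c$ on each side.*
3. *At each site, the Kullback–Leibler divergence of $F_\omega(p,\cdot)$ from $F_0(p,\cdot)$ is at most $C\ell^{2\sigma-1}$.*

### 2.3. Penalised criteria

An *admissible criterion* is a function of the fitted values of the form

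$$
O(v)=\sum_{i=1}^n\rho(Y_i-v_i)+J(v),\qquad v\in\mathbb R^n. \tag{3}
$$

The penalty $J:\mathbb R^n\to[0,\infty]$ is any function that is not identically infinite. The loss $\rho$ is convex and $1$-Lipschitz, and its right derivative satisfies $\dot\rho(x_0)-\dot\rho(-x_0)\ge1/2$. Both may depend on $n$ and, measurably, on the sites, but not on the responses.

The losses include $\rho_\alpha$ and its convolutions with kernels of small bandwidth, such as the logistic smoothing used in [14]. A penalty on a function space induces one on fitted values, by taking its infimum over the functions with $f(p_i)=v_i$. A sieve or a network architecture is represented by setting $J=\infty$ outside it.

A criterion is *quadratic* if $\rho=\rho_\alpha$ and $J$ is a non-negative polynomial of degree at most two on an affine subspace, and infinite elsewhere. This covers (1), its finite element versions, thin plate splines and kernel quantile regression.

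## 3. Information available to a penalised criterion

In this section the sites are fixed and no PDE is involved. We first compare quantile regression with least squares on pseudo-data that retain only the signs of the errors. Pseudo-data were used by Cox [11] to linearise smooth losses asymptotically. The following one-sided comparison holds in finite samples.

**Proposition 2.** *Let $Y_i$ be independent, with densities bounded by $\pi_+$ and $\alpha$-quantiles $f_i$. Set $\xi_i=\alpha-\mathbb I(Y_i<f_i)$ and $\theta=1+2\pi_+/\min(\alpha,1-\alpha)$. Let $\rho=\rho_\alpha$, let $J$ be lower semicontinuous, and let $\tilde v$ minimise*

$$
2\theta\,\big|f+\xi/(4\theta)-v\big|^2+J(v).
$$

*For $x>0$, with probability at least $1-e^{-x}$, every minimiser $\hat v$ of (3) satisfies $2|\hat v-f|^2\ge|\tilde v-f|^2-x$.*

The next theorem is our main tool.

**Theorem 1.** *Let $\kappa\ge1$, $\varepsilon>0$, and let $\mathcal W$ be a finite set with $N=\log|\mathcal W|\le n$. For $\omega\in\mathcal W\cup\{0\}$, let $f_\omega\in\mathbb R^n$, and let the $Y_i$ be independent under $P_\omega$, with $\kappa$-Lipschitz distribution functions $F_{\omega,i}$. Assume that, for all $i$ and all distinct $\omega,\omega'\in\mathcal W$:*

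1. *$\|f_\omega-f_{\omega'}\|_n\ge\varepsilon$ and $|f_{\omega,i}-f_{0,i}|\le\kappa\varepsilon$;*
2. *$|F_{\omega,i}-F_{0,i}|\le\kappa\varepsilon$, and the two functions agree outside an interval $I_i\supset[f_{0,i}-x_0,f_{0,i}+x_0]$ that leaves probability at least $1/\kappa$ on each side.*

*There are $c,C>0$, depending only on $\kappa$, such that if $n\varepsilon^2\le cN$, then every admissible criterion satisfies*

$$
\frac1{|\mathcal W|}\sum_{\omega\in\mathcal W}P_\omega\big(\text{some minimiser }\hat v\text{ has }\|\hat v-f_\omega\|_n\le c\varepsilon\big)\le Ce^{-cN}.
$$

**Remark 1** (Comparison with Fano's inequality). The theorem asks only that the distribution functions be close. The densities may differ by much more than $\varepsilon$, so that a likelihood ratio identifies $\omega$ easily. A penalised criterion fails nonetheless, as if each observation carried information of order $\varepsilon^2$.

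## 4. Band-wise estimation algorithm

### 4.1. Decomposition into residual bands

Let $\Phi$ be a smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Set $\psi_0=\Phi$, and $\psi_j(x)=\Phi(x)-\Phi(x/2)$ for $j\ge1$. Define $F_j(p,y)=\mathrm E\,\psi_j\big(2^j\{y-U(p)\}\big)$. The sum over $j$ telescopes, and Assumption 2 gives

$$
\Big|F-\sum_{j\le j'}F_j\Big|\le C2^{-j'}. \tag{4}
$$

For $g\in\mathcal G$, let $\mathcal M_j(g)$ be the set of functions $p\mapsto F_j(p,g(p))$ generated by $\mathcal P_s$. We denote by $H(\varepsilon,\cdot)$ the logarithm of the smallest size of an $\varepsilon$-net of a set in $L^2(\Omega)$, the net being taken inside the set.

**Proposition 3.** *Let $s<\infty$ and $\eta\in(0,1)$. There is a constant $C$ such that, for all $g\in\mathcal G$, $\ell=2^{-j}$ and $\varepsilon>0$,*

$$
H(\varepsilon,\mathcal M_j(g))\le C\varepsilon^{-d/s}+C\ell^{-d}\min\big\{(\ell^\sigma/\varepsilon)^\eta,\ (\ell^\sigma/\varepsilon)^2\big\}.
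$$

**Corollary 1.** *As $\varepsilon\to0$, $H(\varepsilon,\mathcal Q_s)\asymp\varepsilon^{-d/\sigma}$ if $s<\infty$, and $H(\varepsilon,\mathcal Q_\infty)=\varepsilon^{-2d/(d+1)+o(1)}$.*

The exponent $2d/(d+1)$ is also that of the convex hull of indicators of half-spaces [28].

### 4.2. The estimator

Let $s<\infty$, and set

$$
r_n=\max\big\{n^{-s/(2s+d)},\ n^{-\sigma/(2\sigma+d-1)}\big\}. \tag{5}
$$

Take a current surface $g\in\mathcal G$ and a batch of $m$ observations. For each $j\le\lceil\log_2m\rceil$, regress $\psi_j\big(2^j\{g(p_i)-Y_i\}\big)$ on $p_i$ by least squares over a minimal $\varepsilon_j$-net of $\mathcal M_j(g)$. The radii are

$$
\varepsilon_j=r_m\big\{\ell^\gamma+\min(x,1/x)^\gamma\big\},\qquad \ell=2^{-j},\quad x=\ell/r_m^{1/\sigma},
$$

where $\gamma>0$ is a small constant. Let $\hat F_g$ be the sum of the fitted functions.

Split the sample into $t_n=\lceil C\log n\rceil$ batches of sizes $n_t=\lfloor n/\{2(t_n-t+1)^2\}\rfloor$. Start from $g_0=0$, and use batch $t$ to compute

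$$
g_t=\operatorname{Proj}_{\mathcal G}\big\{g_{t-1}-(\hat F_{g_{t-1}}-\alpha)/\pi_+\big\}, \tag{6}
$$

rounded to a fixed finite $1/n$-net of $\mathcal G$. The estimator is $\hat f=g_{t_n}$.

**Remark 2** (Source of the gain). The part of $F$ that is rough at spatial scale $\ell$ is carried by residuals of size at most of order $\ell$. The response in that band has variance $O(\ell)$, whereas the sign of a residual has variance of order one. This factor changes $d$ into $d-1$ in the second exponent of (5).

## 5. Large sample properties

The *risk* of an estimator is the supremum over $\mathcal P_s$ of $(\mathrm E\|\hat f-f_\alpha\|_n^2)^{1/2}$. We use $\|\cdot\|_n$ because (3) determines only the fitted values. For $s=\infty$, the first exponent in (5) is read as $1/2$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $s\in[2,\infty]$ and $s>d-1$. Let $n$ be large and $1\le K_n\le\exp(n^{1/5})$.*

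*(a) For every list of $K_n$ quadratic criteria there is a law in $\mathcal P_s$ under which, with probability at least $1/2$, all their minimisers satisfy*

$$
\|\hat v-f_\alpha\|_n\ge c\,n^{-1/(d+2)}/\sqrt{\log 2K_n}.
$$

*Some quadratic criterion has risk at most $Cn^{-1/(d+2)}$.*

*(b) For every list of $K_n$ admissible criteria there is a law in $\mathcal P_s$ under which, with probability $1-o(1)$, all their minimisers satisfy*

$$
\|\hat v-f_\alpha\|_n\ge c\,n^{-\sigma/(2\sigma+d)}.
$$

*If $s<\infty$, some criterion with loss $\rho_\alpha$ has risk at most $Cn^{-\sigma/(2\sigma+d)}$.*

*(c) Every estimator has risk at least $cr_n$. If $s<\infty$, a cross-fitted version of the estimator of Section 4 has risk at most $Cr_n$. Both bounds also hold in $L^2(\Omega)$, without cross-fitting.*

*For $s=\infty$ and any $\delta>0$, the upper bounds in (b) and (c) can be attained with an additional factor $n^\delta$.*

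Since $1<\sigma<s$, the three rates differ by powers of $n$.

**Remark 3** (Smoothing parameter selection). The lower bounds hold for all criteria of the list at once. They therefore apply to any data-driven choice of $\lambda$, of the mesh or of the PDE parameters from a grid of size $K_n$. This includes generalised cross-validation and the two-step procedure of [6] on such a grid, and even a choice made with knowledge of $f_\alpha$.

**Remark 4** (The planar case). For $d=2$, the first term dominates in (5) exactly when $s\le(3+\sqrt5)/2$. In this range the quantile surface can be estimated at the usual rate for a function with $s$ derivatives, although it need not be differentiable.

The gap is not confined to rough densities.

**Proposition 4.** *Let $t\ge(d+1)/2$ be an integer. Restrict $\mathcal P_\infty$ to the laws with $|\partial_y^tF|\le M'$, for a sufficiently large $M'$. On this class the lower bound of Theorem 2(b) holds with $n^{-t/(2t+d)}$. For any $\delta>0$, some estimator has risk $O(n^{-t/(2t+d-1)+\delta})$.*

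## 6. Discussion and future works

When an elliptic equation governs the realisations, penalising the check loss cannot make optimal use of it. Using the distribution around the target level improves the exponent of convergence, even if a single quantile is of interest.

The results are worst-case statements about global minimisers. They assume an independent realisation at each site. This idealises data gathered on different occasions, and does not describe a single snapshot of a field. The equation is imposed on a neighbourhood of the sampling domain, so boundary effects are not studied.

The estimator of Section 4 searches over nets and uses the constants of the model. An adaptive and computationally efficient version remains to be found. A natural candidate replaces the nets by penalised least squares fits, with one smoothing parameter for each residual band.

## Appendix

We use four general facts.

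**(F1)** [30] Let $V$ be a function of independent variables. Suppose that for every $y$ there is a vector $a$ with $|a|\le\Sigma$ such that $V(y')\le V(y)+\sum_i|a_i|\,\mathbb I(y_i\ne y_i')$ for all $y'$. Then $\Pr(|V-\mathrm EV|\ge x)\le Ce^{-cx^2/\Sigma^2}$. In particular, this bound holds for convex $\Sigma$-Lipschitz functions of independent variables in $[-1,1]$.

**(F2)** [31] Let $a_1,\dots,a_m$ be $a$-separated vectors with entries bounded by $b$, and let $\varsigma$ have independent uniform signs. Then $\mathrm E\max_k\langle\varsigma,a_k\rangle\ge c\min(a\sqrt{\log m},a^2/b)$.

**(F3)** [26] The standard Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

**(F4)** For $g$ in a finite set $\mathcal N$, let $X_1(g),\dots,X_n(g)$ be independent, with $|X_i|\le b$ and $\mathrm EX_i^2\le b\,\mathrm EX_i$. Let $\hat g$ minimise their average $\bar X(g)$, and put $\mathcal E(g)=\mathrm E\bar X(g)$. Then

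$$
\mathrm E\,\mathcal E(\hat g)\le2\min\mathcal E+4b\log|\mathcal N|/n .
$$

Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathrm E\exp\{n(\mathcal E/2-\bar X)/(2b)\}\le1$. Hence $\mathrm E\max(\mathcal E/2-\bar X)\le2b\log|\mathcal N|/n$, while $\mathrm E\bar X(\hat g)\le\min\mathcal E$.

### Proof of Proposition 1

*Step 1: coordinates made of solutions.* Solving Dirichlet problems gives smooth functions $U_*$ and $h_0>0$ on $\overline{\Omega'}$ with $LU_*=u$ and $Lh_0=0$. Fix $p_0\in\Omega$. The gradients at $p_0$ of $h/h_0$, over smooth solutions of $Lh=0$, span $\mathbb R^d$.

We recall the duality argument [21]. If they did not, a distribution $\mu$ of order exactly one, supported at $p_0$, would annihilate all solutions. Let $L^*w=\mu$, with $w=0$ on $\partial\Omega'$. By Green's formula the conormal derivative of $w$ vanishes too. Unique continuation [1] then shows that $w$ is supported at $p_0$. So $L^*w$ is zero or has order at least two, a contradiction.

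Put $a_0=\min(\alpha,1-\alpha)/2$. We can thus choose solutions $h_1,\dots,h_d$ such that $z=(h_1,\dots,h_d)/h_0$ satisfies $|z|\le a_0/16$ on $\Omega'$ and maps some $\Omega_0\subset\Omega$ diffeomorphically onto a cube $Z_0$ centred at $0$. We may take the Jacobian bounded away from zero on $\Omega_0$.

*Step 2: a deformation.* Let $A$ take values in $[-1,1]$, with a smooth distribution function $\Gamma$ such that $\Gamma(a)=\alpha+a$ for $|a|\le a_0$. Let $B\in\mathbb R^d$ be independent of $A$ and symmetric, with $|B|\le2$. Take a function $S(z,a,B)$ that vanishes for $|a|\ge a_0/2$ and satisfies $|\partial_aS|\le1/2$. Define $T(z)$ and $U$ by

$$
T+S(z,T,B)=A,\qquad U=U_*+h_0\{B\cdot z+T(z)\}. \tag{7}
$$

The map $a\mapsto a+S$ is increasing and preserves $[-a_0/2,a_0/2]$, where $\Gamma$ is linear. Hence

$$
\Pr\{B\cdot z+T(z)\le y\}=\mathrm E\,\Gamma(y-B\cdot z)+\Delta(z,y),\qquad \Delta(z,y)=\mathrm E\,S(z,y-B\cdot z,B).
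$$

On $[-3a_0/4,3a_0/4]$ the first term equals $\alpha+y$ and $|\partial_y\Delta|\le1/2$. Outside this interval $\Delta=0$. So $U$ is bounded, Assumption 2 holds, and

$$
f_\alpha=U_*+h_0Q(z),\qquad Q(z)+\Delta(z,Q(z))=0. \tag{8}
$$

The law $P_0$ corresponds to $S=0$, and we set $x_0=a_0\min h_0/2$. At any site, the divergence from $P_0$ is at most $\int(\partial_y\Delta)^2\,\mathrm dy$. Since $h_0(A+B\cdot z)$ solves the homogeneous equation,

$$
LU-u=L\{h_0\,(T-A)\circ z\}. \tag{9}
$$

This vanishes if $S$ does not depend on $z$.

*Step 3: the building block.* Give $B$ a smooth radial density supported in $1\le|B|\le2$. Let $\zeta\in C_c^\infty(-1,1)$ have $\zeta(0)=1$ and vanishing moments of orders $0,\dots,d$. Put $\Psi(x,y)=\mathrm E\,\zeta(y-B\cdot x)$.

This function vanishes for $|y|>1+2|x|$. For $|x|\ge1$ it equals $|x|^{-1}\int\zeta(v)q((y-v)/|x|)\,\mathrm dv$, where $q$ is the smooth density of a coordinate of $B$. Taylor expansion of $q$ gives

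$$
|\partial_y^k\Psi(x,y)|\le C_k(1+|x|+|y|)^{-d-2}. \tag{10}
$$

As $\Psi(0,0)=1$, we can fix $c_0$ small and $C_0$ large so that

$$
\Psi(x,0)\ge\tfrac12,\qquad \sum_{\nu\in\mathbb Z^d\setminus\{0\}}|\Psi(x+C_0\nu,0)|\le\tfrac14\qquad(|x|\le c_0). \tag{11}
$$

If $s<\infty$, put $h=\ell^{1/s}$ and place $\asymp h^{-d}$ disjoint cubes $\tau$ of side $h$ in $Z_0$. Let $0\le\chi_\tau\le1$ be rescaled copies of a bump, supported in $\tau$ and equal to $1$ on its middle half. If $s=\infty$, use the single cube $Z_0$, with side $h$ and $\chi_\tau\equiv1$.

Let $z_\nu$ be the points of $C_0\ell\mathbb Z^d$ in the middle quarters of the cubes. There are $N\asymp\ell^{-d}$ of them. For $\omega\in\mathbb R^N$, set

$$
G_\tau(a,B)=\sum_{z_\nu\in\tau}\omega_\nu\,\zeta\Big(\frac{a+B\cdot z_\nu}{\ell}\Big),\qquad S=\vartheta\ell^\sigma\sum_\tau\chi_\tau(z)G_\tau(a,B), \tag{12}
$$

where $\vartheta$ is a small constant.

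*Step 4: choice of the coefficients.* Fix an integer $r>s$, or $r=1$ if $s=\infty$, and put $m=h/\ell$. We seek many $\omega$ with

$$
|\omega_\nu|\le1,\qquad |\ell^k\partial_a^kG_\tau|\le Cm^{(d-1)/2}\asymp\ell^{1-\sigma}\quad(0\le k\le r). \tag{13}
$$

We use a volume argument in the manner of [15]. Let $\omega$ be standard Gaussian. Write the argument of $\zeta$ as $|B|(v+e\cdot x_\nu)$, where $e=B/|B|$ and $\ell x_\nu$ is the position of $z_\nu$ relative to the centre of $\tau$. Then $|x_\nu|\le Cm$, and only $|v|\le Cm$ matters.

Split the range of $(e,v)$ into $Cm^d$ cells, of diameter $1/m$ in $e$ and $1$ in $v$. On each cell only the $Cm^{d-1}$ points of one slab contribute. Each of their terms is bounded and $C$-Lipschitz in $(me,v,|B|)$. By Dudley's bound [36, Corollary 2.2.8] and Markov's inequality, the second condition in (13) holds on the cell with probability at least $1/2$.

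Thus (13) is an intersection of $CN$ symmetric convex sets of measure at least $1/2$. By (F3) its measure is at least $e^{-CN}$. A ball of radius $c\sqrt N$ has Gaussian measure at most $(c\sqrt e)^N$. For small $c$, the set (13) therefore contains a $c\sqrt N$-separated set $\mathcal W$ with $\lceil e^N\rceil$ elements.

*Step 5: membership in the model.* For small $\vartheta$ and $\ell$, (13) gives the conditions of Step 2. If $s=\infty$, (9) vanishes. Otherwise $T=A+\ell\,w(\chi_\tau(z))$ on $\tau$, where $w(x)$ solves

$$
w+x\vartheta\ell^{\sigma-1}G_\tau(A+\ell w,B)=0 .
$$

We have $w(0)=0$. By (13) and implicit differentiation, $w$ and its first $r$ derivatives are $O(\vartheta)$ on $[0,1]$. The derivatives of $T-A$ of order $k\le r$ are therefore $O(\vartheta h^{s-k})$, and $\|T-A\|_{C^s}\le C\vartheta$ by interpolation. By (9), Assumption 1 holds for small $\vartheta$.

*Step 6: the three properties.* We have

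$$
\Delta_\omega(z,y)=\vartheta\ell^\sigma\sum_\tau\chi_\tau(z)\sum_{z_\nu\in\tau}\omega_\nu\Psi\Big(\frac{z-z_\nu}\ell,\frac y\ell\Big).
$$

By (10),

$$
|\partial_y^k\Delta_\omega|\le C_k\ell^{\sigma-k}(1+|y|/\ell)^{-2}. \tag{14}
$$

With Step 2, this proves properties 2 and 3 and the upper bound in property 1.

For $|x|\le c_0$, (11) and the Schur test show that the matrix with entries $\Psi(x+(z_\nu-z_{\nu'})/\ell,0)$, indexed by the points of one cube, has singular values at least $1/4$. Integrating over $x$ gives

$$
\|\Delta_\omega(\cdot,0)-\Delta_{\omega'}(\cdot,0)\|_{L^2(Z_0)}\ge c\ell^{\sigma+d/2}|\omega-\omega'|\ge c\ell^\sigma .
$$

Finally, $Q_\omega=-\Delta_\omega(\cdot,0)+O(\ell^{2\sigma-1})$ by (8) and (14). Since $\sigma>1$, the separation follows. □

### Proof of Proposition 2

We have

$$
\rho_\alpha(Y_i-f_i-a)-\rho_\alpha(Y_i-f_i)=-\xi_ia+\mathcal R_i(a),\qquad 0\le\mathcal R_i(a)\le|a|\,\mathbb I(|Y_i-f_i|\le|a|).
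$$

Given $\xi$, the $Y_i$ are independent, and the indicator has mean at most $\pi_+|a|/\min(\alpha,1-\alpha)$. Treating $|a|\le1$ and $|a|>1$ separately gives $\mathrm E\{e^{\mathcal R_i(a)}\mid\xi\}\le e^{\theta a^2}$.

Subtract $\sum_i\rho_\alpha(Y_i-f_i)$ from $O$. Let $m_t$ be the minimum of $J(v)-\langle\xi,v-f\rangle+t|v-f|^2$. The minimiser for $t=\theta$ can be taken to depend on $\xi$ alone. Evaluating $O$ there and using Markov's inequality, we get $\min O\le m_\theta+x$ with probability at least $1-e^{-x}$.

The vector $\tilde v$ attains $m_{2\theta}$, and $\mathcal R_i\ge0$. On that event, therefore,

$$
m_\theta+\theta|\tilde v-f|^2\le m_{2\theta}\le O(\hat v)+2\theta|\hat v-f|^2\le m_\theta+x+2\theta|\hat v-f|^2 .
$$

The claim follows because $\theta\ge1$. □

### Proof of Theorem 1

Translate so that $f_0=0$. Put $\Theta=\varepsilon\sqrt{nN}$, and let $\beta\in(0,1)$ be fixed later. Assume $n\varepsilon^2\le\beta^2N$, so that $n\varepsilon^2\le\beta\Theta$. Constants do not depend on $\beta$. Let $\mathcal B_\omega=\{v:\|v-f_\omega\|_n\le\beta\varepsilon\}$, and

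$$
V_\omega(y)=\inf_{v\in\mathcal B_\omega}\Big[J(v)+\sum_i\{\rho(y_i-v_i)-\rho(y_i-f_{\omega,i})\}\Big].
$$

Let $\mathcal W'$ be the set of $\omega$ for which this is finite. The other balls contain no minimiser.

*Step 1: the local values are almost the same under all the laws.* Let $V=V_{\omega'}$, with $\omega'\in\mathcal W'$. It is bounded and Lipschitz. Taking a convergent minimising sequence at $y$, we find a vector $a$ with $|a|\le2\beta\varepsilon\sqrt n$ such that

$$
V(y')\le V(y)+\sum_i|a_i|\,\mathbb I(y_i\ne y_i')\quad\text{for all }y'. \tag{15}
$$

Let $\nabla_iV(y)$ be the supremum of $V$ over the $i$-th coordinate, minus $V(y)$. By (15), $\sum_i\nabla_iV\le2\beta\varepsilon n$.

Since $\rho$ is convex, $V$ is an infimum of monotone functions of $y_i$, hence quasi-concave in $y_i$. Its total variation on $I_i$ is thus the sum of the two drops from its maximum on $I_i$ to the endpoints. Each drop is at most $\nabla_iV$ on the whole half-line beyond that endpoint.

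Let $\mathrm E^x$ denote expectation under the product of the laws $(1-x)F_{0,i}+xF_{\omega,i}$. Each half-line has probability at least $1/\kappa$, so the expected total variation is at most $\kappa\mathrm E^x\nabla_iV$. Integration by parts gives

$$
\Big|\frac{\mathrm d}{\mathrm dx}\mathrm E^xV\Big|=\Big|\sum_i\mathrm E^x\!\int V\,\mathrm d(F_{\omega,i}-F_{0,i})(y_i)\Big|\le\kappa^2\varepsilon\sum_i\mathrm E^x\nabla_iV\le Cn\varepsilon^2 .
$$

Combine this with (15), (F1) and a union bound. Under any $P_\omega$, with probability at least $1-Ce^{-N}$,

$$
|V_{\omega'}(Y)-\mathrm E_0V_{\omega'}|\le C\beta\Theta\quad\text{for all }\omega'\in\mathcal W'.
$$

*Step 2: linearisation at the centres.* Put $\xi_i=\dot\rho(Y_i)$. For every $\omega'$,

$$
0\le\rho(Y_i-f_{\omega',i})-\rho(Y_i)+\xi_if_{\omega',i}\le\kappa\varepsilon\{\dot\rho(Y_i+\kappa\varepsilon)-\dot\rho(Y_i-\kappa\varepsilon)\}.
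$$

The right side does not depend on $\omega'$, is at most $C\varepsilon$, and has mean at most $C\varepsilon^2$. By Hoeffding's inequality its sum over $i$ is at most $C\beta\Theta$, with probability at least $1-e^{-c\beta^2N}$. Moreover, $|\mathrm E_\omega\xi_i-\mathrm E_0\xi_i|\le2\kappa\varepsilon$.

Put $\bar\xi=\xi-\mathrm E_\omega\xi$ and $\bar J(\omega')=\mathrm E_0V_{\omega'}-\langle\mathrm E_0\xi,f_{\omega'}\rangle$. With $P_\omega$-probability at least $1-Ce^{-c\beta^2N}$,

$$
\Big|\inf_{\mathcal B_{\omega'}}O-\sum_i\rho(Y_i)-\bar J(\omega')+\langle\bar\xi,f_{\omega'}\rangle\Big|\le C\beta\Theta\quad\text{for all }\omega'\in\mathcal W'. \tag{16}
$$

The function $\bar J$ is deterministic and does not depend on $\omega$.

*Step 3: some competitor wins.* Let $\mathcal W_0$ consist of $\lceil e^{N/2}\rceil$ elements of $\mathcal W'$ with the smallest values of $\bar J$. If $\mathcal W'$ has fewer elements, the theorem is immediate. Take $\omega\in\mathcal W'\setminus\mathcal W_0$. If (16) holds and $\mathcal B_\omega$ contains a minimiser, then

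$$
X:=\max_{\omega'\in\mathcal W_0}\langle\bar\xi,f_{\omega'}-f_\omega\rangle\le C\beta\Theta. \tag{17}
$$

Let $y_i^*$ be a median of $Y_i$ under $P_\omega$, and let $\varsigma_i$ be the sign of $Y_i-y_i^*$. Then $\mathrm E_\omega(\bar\xi_i\mid\varsigma_i)=\mu_i\varsigma_i$, where $\mu_i=\mathrm E_\omega|\xi_i-\dot\rho(y_i^*)|$. Admissibility of $\rho$ and the tail condition give $1/(2\kappa)\le\mu_i\le2$.

Apply Jensen's inequality, and then (F2) to the vectors $(\mu_if_{\omega',i})_i$. Since $N\le n$, this gives $\mathrm E_\omega X\ge c_1\Theta$. One observation changes $X$ by at most $C\varepsilon$. By (F1), $X\ge c_1\Theta/2$ with probability at least $1-Ce^{-cN}$.

For small $\beta$ this contradicts (17). The remaining indices, those in $\mathcal W_0$, form a fraction at most $2e^{-N/2}$ of $\mathcal W$. □

### Proof of Proposition 3

We may assume $(s+1)\eta<d$. Fix an integer $r>s$ with $r-d-1\ge(d+1)/\eta$. It suffices to construct coverings of radius $C\varepsilon$.

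*Step 1: an expansion with bounded digits.* Multiply $U$ by a fixed cut-off that equals $1$ near $\overline\Omega$ and is supported in $\Omega'$, and keep the name $U$. By interior regularity it lies in a fixed ball of the Hölder–Zygmund space of order $s$ on $\mathbb R^d$ [33, Chapters 13 and 14].

Let $\varphi\in C_c^r$ be a Daubechies scaling function. The projections $\Pi_k$ on its nested approximation spaces satisfy $\|U-\Pi_kU\|_\infty\le C2^{-ks}$ [24]. Start from $U^{(-1)}=0$. Obtain $U^{(k)}-U^{(k-1)}$ by rounding the coefficients of $\Pi_kU-U^{(k-1)}$ to multiples of $2^{-ks}$. Then $\|U-U^{(k)}\|_\infty\le C2^{-ks}$, and

$$
U^{(k)}-U^{(k-1)}=2^{-ks}\sum_\nu n_{k\nu}\varphi(2^k\cdot-\nu),
$$

with integer digits $|n_{k\nu}|\le C$.

Put $k_0=\lceil j/s\rceil$ and $G_k(p,y)=\psi_j\big(\{y-U^{(k)}(p)\}/\ell\big)$. Set $D_{k_0}=G_{k_0}$, and $D_k=G_k-G_{k-1}$ for $k>k_0$. Then $F_j=\sum_{k\ge k_0}\mathrm ED_k$.

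For $1\le m\le r$, the derivatives of order $m$ of $U^{(k)}$ are $O(2^{k(m-1)})$. Those of $U^{(k)}-U^{(k-1)}$ are $O(2^{k(m-s)})$. Write $G_k-G_{k-1}$ as an integral of $\psi_j'$ and apply the chain rule. For every derivative $\partial^m$ in $(p,y)$ of order $0\le m\le r$, this gives

$$
2^{-m\max(j,k)}|\partial^mD_k|\le C\,\frac{2^{-ks}}{\ell}\,\mathbb I\{|y-U(p)|\le C\ell\}. \tag{18}
$$

The bound also holds for $k=k_0$, because $2^{-k_0s}\asymp\ell$. For $j=0$ the indicator equals $1$ on the bounded range of $y$ used below.

*Step 2: traces on the graph of $g$.* Let $\mathcal D_k$ be the set of dyadic cubes of side $2^{-k}$ that meet $\Omega$. For $\tau\in\mathcal D_k$ fix $p_\tau\in\tau\cap\Omega$. Let $\tau^*$ be the product of $\tau$ and the interval with centre $g(p_\tau)$ and radius $\Lambda\sqrt d\,2^{-k}$. It contains the graph of $g$ over $\tau\cap\Omega$.

Equip $\mathcal H_k=\bigoplus_\tau H^r(\tau^*)$ with the squared norm $2^{-kd}\sum_\tau b_\tau^2$. Here $b_\tau$ is the Sobolev norm on $\tau^*$ after dilation by $2^k$. By Sobolev embedding, the trace $G\mapsto G(\cdot,g(\cdot))$ is bounded from $\mathcal H_k$ to $L^2(\Omega)$, uniformly in $k$ and $g$.

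The image of the unit ball has entropy at most

$$
C2^{kd}x^{-\eta}\quad\text{at radius }x\le1. \tag{19}
$$

To see this, first specify the integers $\lceil b_\tau\rceil$. Their sum is at most $C2^{kd}$, so there are at most $\exp(C2^{kd})$ choices. Then approximate on each box to uniform accuracy $cx$. Since $H^r\subset C^{r-d-1}$, this has entropy at most $C(\lceil b_\tau\rceil/x)^\eta$ [36, Theorem 2.7.1]. Summing over $\tau$ gives (19).

*Step 3: the levels $k>j$.* On each box, the indicator in (18) has mean at most $C\ell$, by Assumption 2 and the Lipschitz property of $U$. Hence $\|\mathrm ED_k\|_{\mathcal H_k}\le C2^{-ks}$.

Choose $k_1$ with $2^{-k_1s}\asymp\varepsilon$, and discard the levels $k>k_1$. Cover the trace of level $k\le k_1$ at radius $c\varepsilon2^{k-k_1}$. By (19), the total entropy is at most

$$
C\sum_{k\le k_1}2^{kd+(k_1-k)(s+1)\eta}\le C\varepsilon^{-d/s}.
$$

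*Step 4: the levels $k_0\le k\le j$.* We combine Maurey's sampling argument [3, 25] with tree coding [10]. Call $\tau\in\mathcal D_k$ *active* if $|U(p_\tau)-g(p_\tau)|\le C_12^{-k}$. This has probability at most $C2^{-k}$. For large $C_1$, the parent of an active cube is active, and $D_k$ vanishes on the boxes of the inactive cubes of $\mathcal D_j$. By (18),

$$
\mathrm E\|D_k\|_{\mathcal H_j}^2\le v_k:=C\ell\,4^{-(k-k_0)s}.
$$

Encode $D_k\in\mathcal H_j$ as follows. List the active cubes of $\mathcal D_0$. Then, for each active cube of level at most $k$, list its active children and the digits of its level whose functions meet it. This prefix code determines $U^{(k)}$ and $U^{(k-1)}$ on the active cubes of level $k$, and hence determines $D_k$. It uses a bounded number of bits per active cube, so its mean length is at most $C2^{k(d-1)}$.

Given $\delta>0$, put $\delta_k=\delta2^{-(k-k_0)s/2}$. If $v_k\le\delta_k^2$, approximate $\mathrm ED_k$ by zero. Otherwise average $m_k=\lceil3v_k/\delta_k^2\rceil$ independent copies of $D_k$. By Markov's inequality, some outcome is within $\delta_k$ of $\mathrm ED_k$ and has total code length at most $Cm_k2^{k(d-1)}$.

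Since $s>d-1$, the possible sums $\sum_{k_0\le k\le j}\mathrm ED_k$ are covered in $\mathcal H_j$ at radius $C\delta$, with entropy at most

$$
C\sum_kv_k\delta_k^{-2}2^{k(d-1)}\le C\delta^{-2}\ell^{1-(d-1)/s}=C\ell^{-d}(\ell^\sigma/\delta)^2 .
$$

If $\varepsilon\ge\ell^\sigma$, take $\delta=\varepsilon$. Otherwise take $\delta=\ell^\sigma$, and cover the trace of each ball by (19). Together with Step 3, this proves the claim. □

### Proof of Corollary 1

Proposition 1 gives the lower bounds. Let $s<\infty$. For each band with $\ell\ge\varepsilon$, put $x=\ell/\varepsilon^{1/\sigma}$ and cover $\mathcal M_j(g)$ at radius $\varepsilon\min(x,1/x)^\gamma$. By Proposition 3, the total entropy is at most

$$
C\varepsilon^{-(1+\gamma)d/s}+C\varepsilon^{-d/\sigma}\Big(\sum_{x\ge1}x^{-d+\eta(\sigma+\gamma)}+\sum_{x<1}x^{2\sigma-d-2\gamma}\Big).
$$

Since $d/2<\sigma<s$, this is at most $C\varepsilon^{-d/\sigma}$ for small $\gamma$ and $\eta$. By (4), the functions $F(\cdot,g(\cdot))$ obey the same entropy bound.

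Assumption 2 gives the pointwise contraction

$$
\big|g-\{F(\cdot,g)-\alpha\}/\pi_+-f_\alpha\big|\le(1-\pi_-/\pi_+)\,|g-f_\alpha|. \tag{20}
$$

Take an $\varepsilon$-covering of $\mathcal Q_s$ with centres $g\in\mathcal G$. For each centre, replace $F(\cdot,g)$ in this update by the elements of a $(\pi_-\varepsilon/2)$-net, and project on $\mathcal G$. The radius shrinks by the factor $1-\pi_-/(2\pi_+)$, and the entropy grows by at most $C\varepsilon^{-d/\sigma}$. Iterating from the centre $0$ and summing the geometric series proves the upper bound.

For $s=\infty$, use $\mathcal Q_\infty\subset\mathcal Q_{s'}$ for every finite $s'$. □

### Proof of Theorem 2

*Lower bound in (b).* Apply Proposition 1 with $\ell=c'n^{-1/(2\sigma+d)}$. By property 1 and Hoeffding's inequality, each pair of surfaces is $c\ell^\sigma$-separated in $\|\cdot\|_n$ with probability at least $1-e^{-cn}$. As $N\asymp\ell^{-d}=o(n)$, all pairs are separated with probability $1-o(1)$.

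For such sites and small $c'$, Theorem 1 applies with $\varepsilon\asymp\ell^\sigma$. We have $N\ge cn^{2/5}$, so $K_ne^{-cN}\to0$. Take a union bound over the list, and average over the sites and over $\omega$. Some $P_\omega$ then has the stated property.

*Lower bound in (a).* Put $\ell=n^{-1/(d+2)}$. Choose $N\asymp\ell^{-d}=n\ell^2$ non-zero Fourier frequencies $k$ of the cube $Z_0$, with $|k|\le2/\ell$ and no two opposite. The functions $g_k=h_0\cos(k\cdot z)\,\mathbb I_{\Omega_0}$ are uniformly bounded, and their Gram matrix in $L^2(\Omega)$ has eigenvalues in $[c,C]$. Since $N\log N=o(n)$, the matrix Chernoff inequality [34] gives the same in $\|\cdot\|_n$ with probability $1-o(1)$. Fix such sites.

Let $m=\lceil C_2\log2K_n\rceil$. Draw distinct frequencies $k_1,\dots,k_m$ and signs $\varsigma_j$ uniformly, independently of the sites. Let $\chi_*$ be a bump equal to $1$ on $[-a_0/4,a_0/4]$ and supported in $(-a_0/2,a_0/2)$. In (7), let $B$ be uniform on $\{\pm\ell k_j\}$, and let

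$$
S=\vartheta\ell\,\varsigma_j\cos(a/\ell)\chi_*(a)\quad\text{when }B=\pm\ell k_j .
$$

This defines a law in $\mathcal P_\infty$. By (8), on $\Omega_0$,

$$
f_\alpha-U_*=-\frac{\vartheta\ell}m\cos(Q/\ell)\,G,\qquad G=\sum_j\varsigma_jg_{k_j},\qquad |1-\cos(Q/\ell)|\le\vartheta^2. \tag{21}
$$

Let $E$ be a fixed affine space of vectors indexed by the sites in $\Omega_0$, of dimension at most $c_2N$. The squared $\|\cdot\|_n$-norms of the projections of the $g_k$ on its direction sum to at most $Cc_2N$. For small $c_2$, three quarters of the $g_k$ are therefore at distance at least $c$ from that direction. With probability at least $1-e^{-cm}$, so are half of the $g_{k_j}$.

In that case, the distance from $G$ to $E$ is a convex $C$-Lipschitz function of the signs, with second moment at least $cm$. By (F1), it exceeds $c\sqrt m$ with probability at least $1-Ce^{-cm}$. Also $\|G\|_n\le C\sqrt m$. Taking $\vartheta$ small in (21), we obtain for every fixed affine $E\subset\mathbb R^n$ of dimension at most $c_2N$

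$$
\Pr\Big\{\inf_{v\in E}|f_\alpha-v|^2\ge cN/m\Big\}\ge1-Ce^{-cm}. \tag{22}
$$

For a quadratic criterion, the vector of Proposition 2 is $\tilde v=\mathbf S\{f_\alpha+\xi/(4\theta)\}+w$. The matrix $\mathbf S$ is symmetric with eigenvalues in $[0,1]$, and $\mathbf S,w$ depend only on $J$. Averaging over $\xi$ gives

$$
\mathrm E|\tilde v-f_\alpha|^2=|(\mathbf I-\mathbf S)f_\alpha-w|^2+c\operatorname{tr}\mathbf S^2 .
$$

If $\operatorname{tr}\mathbf S^2\ge c_2N/4$, this is at least $cN$. Otherwise fewer than $c_2N$ eigenvalues exceed $1/2$. The first term is then at least a quarter of the squared distance from $f_\alpha$ to a fixed translate of their eigenspace, and (22) applies.

Apply (F1) to the convex Lipschitz function $\xi\mapsto|\tilde v-f_\alpha|$, and then Proposition 2 with $x$ a small multiple of $N/m$. Outside an event of probability $Ce^{-cm}+Ce^{-cN/m}$, every minimiser has $|\hat v-f_\alpha|^2\ge cN/m$. Since $N/m\ge cn^{3/10}$, these probabilities sum over the list to at most $1/4$ when $C_2$ and $n$ are large. Averaging over the draw yields the required law.

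*Lower bound in (c).* Apply Proposition 1 with $\ell=c'n^{-1/(2\sigma+d-1)}$. Given the sites, the divergence of the sample from $P_0$ is at most $Cn\ell^{2\sigma-1}$, a small multiple of $\log|\mathcal W|$. As in (b), the surfaces are separated in both norms with probability $1-o(1)$. Fano's inequality [35, Theorem 2.5] gives the second term of (5).

For $s<\infty$, also take $S=\vartheta h^s\sum_\tau\omega_\tau\chi_\tau(z)\chi_*(a)$, with $\omega$ in a binary Varshamov–Gilbert code of log-size $\asymp h^{-d}$. Step 5 of the proof of Proposition 1 applies with $\ell=h^s$. Here $Q=-\vartheta h^s\sum_\tau\omega_\tau\chi_\tau$, and the divergence is at most $Cnh^{2s}$. Taking $h=c'n^{-1/(2s+d)}$ gives the first term. For $s=\infty$ the second term dominates.

*Upper bound in (a).* Let $J$ be zero on the vectors that are constant on the cells of a grid of side $h$, and infinite elsewhere. The fit on a cell with $m$ sites is a sample quantile. By Assumption 2 and Hoeffding's inequality, it is further than $x$ from the convex hull of the values of $f_\alpha$ on the cell with probability at most $2e^{-2m\pi_-^2x^2}$. The squared risk is thus at most $C(h^2+h^{-d}/n)$. Take $h=n^{-1/(d+2)}$.

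*Upper bound in (b).* Let $J$ be zero on the fitted values of a minimal $\varepsilon$-net of $\mathcal Q_s$, and infinite elsewhere. Put $X_i(g)=\rho_\alpha(Y_i-g(p_i))-\rho_\alpha(Y_i-f_\alpha(p_i))$. Then $|X_i|\le|g-f_\alpha|(p_i)$ and, given the sites,

$$
\mathrm EX_i=\int_{f_\alpha(p_i)}^{g(p_i)}\{F(p_i,y)-\alpha\}\,\mathrm dy\asymp(g-f_\alpha)^2(p_i).
$$

By (F4) and Corollary 1, the squared risk is at most $C(\varepsilon^2+\varepsilon^{-d/\sigma}/n)$. Take $\varepsilon=n^{-\sigma/(2\sigma+d)}$.

*Upper bound in (c).* Fix $g$ and a batch of size $m$. The response in band $j$ is bounded and has conditional second moment at most $C\ell$. The elements of $\mathcal M_j(g)$ are bounded by $C\ell$. The excess squared losses therefore satisfy (F4) with $b=C\ell$, and the mean squared $L^2$ error in band $j$ is at most

$$
C\varepsilon_j^2+C\ell\,H(\varepsilon_j,\mathcal M_j(g))/m .
$$

By (5), both $r_m^{-d/s}/m$ and $r_m^{-(d-1)/\sigma}/m$ are at most $r_m^2$. Proposition 3 then bounds the second term by

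$$
Cr_m^2\big\{\ell^{1-\gamma d/s}+x^{1-d+\eta(\sigma+\gamma)}\,\mathbb I(x\ge1)+x^{1-d+2\sigma-2\gamma}\,\mathbb I(x<1)\big\}.
$$

This is at most $C\varepsilon_j^2$ for small $\gamma$ and $\eta$. Since $\sum_j\varepsilon_j\le Cr_m$, Minkowski's inequality and (4) give

$$
\big(\mathrm E\|\hat F_g-F(\cdot,g)\|^2\big)^{1/2}\le Cr_m .
$$

Let $e_t=(\mathrm E\|g_t-f_\alpha\|^2)^{1/2}$. Batch $t$ is independent of $g_{t-1}$, and the projection in (6) is non-expansive. By (20),

$$
e_t\le(1-\pi_-/\pi_+)e_{t-1}+C(t_n-t+1)r_n .
$$

Hence $e_{t_n}\le Cr_n$. For the norm $\|\cdot\|_n$, split the sample in two halves, and evaluate the estimator from each half at the sites of the other.

For $s=\infty$, the upper bounds follow from $\mathcal P_\infty\subset\mathcal P_{s'}$ with $s'$ large. □

### Proof of Proposition 4

In the construction for $s=\infty$, replace the factor $\ell^\sigma$ in (12) by $\ell^t\le\ell^\sigma$. Then (14) and Proposition 1 hold with $t$ in place of $\sigma$. In particular, $\partial_y^tF_\omega$ is bounded. The proof of the lower bound in Theorem 2(b) applies with $\ell=c'n^{-1/(2t+d)}$, provided that $K_ne^{-cN}\to0$, where $N\asymp n^{d/(2t+d)}$.

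This condition is automatic for $t<2d$. For $t\ge2d$ it restricts the size of the list, and the lower bound in Proposition 4 is to be read with this restriction: it is proved for lists with $\log K_n=o(n^{d/(2t+d)})$.

For the upper bound, choose $\Phi'$ with vanishing moments of orders $1,\dots,t-1$. The right side of (4) then improves to $C2^{-j't}$. With a batch of size $m$, keep the bands with $\ell\ge m^{-1/(2t+d-1)}$, and give every net the radius $\varepsilon=m^{-t/(2t+d-1)}$.

Apply Proposition 3 with $s$ large and $\eta$ small. In each band $\ell H/m\le Cm^\delta\ell^{1-d}/m\le Cm^\delta\varepsilon^2$. There are $O(\log m)$ bands, so $\hat F_g$ has error $O(m^\delta\varepsilon)$. The iteration and cross-fitting in the proof of Theorem 2(c) complete the argument. □
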